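# Closed-Form Couplings without Exponential Data: Repeated Noise-Free Passes Recover the Teacher for a Class of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Höppe et al. (2026) found that the closed-form probability flow of $N$ points in $\mathbb R^d$ is a poor substitute for a pretrained teacher. The data enter its endpoints through a drift with energy share about $\log N/d$, which suggests that $N$ must be exponential in $d$. We show that, for a class of distributions, this limit applies only to a single pass. We run the flow without injected noise, rescale each endpoint to norm $\sqrt d$, and repeat with the endpoints as the new dataset. Our data come from a mixture of a fixed number of centred Gaussians with commuting, well-conditioned covariances. The dataset is closed under $x\mapsto-x$, with $N\ge d^7$ and $\log N=d^{o(1)}$.

As $d\to\infty$, the passes recover the endpoints of the exact population teacher to any fixed accuracy, and we prove matching bounds on the order of their number. For one anisotropic Gaussian, the error after $k=O(d/\log N)$ passes is of order $N^{-k/d}$. For mixtures whose covariances are far from proportional, $\Theta(d^2/\log^3N)$ passes are necessary and sufficient for a small fixed error. This includes an example with identity covariance whose teacher no linear map approximates.

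## 1 Introduction

Rectified flows train a few-step student on noise–data pairs produced by a pretrained teacher (Liu et al., 2023). The probability-flow field of a finite dataset is an explicit sum, so it is tempting to produce the pairs with this field instead.

Höppe et al. (2026) tested this idea and explained why it fails. The closed-form endpoint is the noise injected at initialisation plus a small drift. Their scaling argument puts the energy share of the drift at $O(\log N/d)$, so a constant share calls for exponentially many samples. They also consider switching the noise off, but the endpoints are then shrunken copies of the data and are far from Gaussian. They leave open whether a teacher's choice of endpoints can be obtained without training one.

We ask how far this obstruction extends. A noise-free endpoint does not point exactly along its data point. We show that the small angle between them is systematic, and that it accumulates when the flow is applied to its own output. For the distributions below, the accumulated motion carries the data to the teacher's endpoints. The procedure fits no model and is told nothing about the mixture components.

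Our results are asymptotic in $d$. They concern sign-symmetrised samples from centred Gaussian mixtures with commuting, well-conditioned covariances, with $N\ge d^7$ and $\log N=d^{o(1)}$ (Assumption 1).

- **One pass is a small step towards isotropy** (Section 5). For well-spread data on a sphere, we compute the displacement of each point from the second and fourth moments of the dataset.
- **Passes can replace exponential data** (Section 6.1). For one anisotropic Gaussian, the error is of order $N^{-k/d}$. A small fixed error $\delta$ takes $\frac d{\log N}(\log\frac1\delta+O(1))$ passes.
- **Mixtures are recovered too, but take almost quadratically many passes** (Section 6.2). We prove that $O(d^2/\log^3N)$ passes suffice throughout the class. We prove a matching lower bound for this iteration whenever two covariances are far from proportional.

## 2 Related Work

**Closed-form flows and couplings.** Biroli et al. (2024) identified $\log N/d$ as the parameter governing collapse onto a training point. Höppe et al. (2026) is the closest work to ours. They prove that the noise-free endpoint is a multiple of its data point when the dataset is symmetric about that point's line. Pierret et al. (2026) study essentially the same endpoint as the centre of a flow cell. Both papers analyse one application of the flow. Wang and Vastola (2024) approximate learned scores by the score of a fitted Gaussian. This gives a linear teacher, which cannot handle Example 6.3.

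**Iterative Gaussianisation and repulsive particles.** Chen and Gopinath (2000) and Laparra et al. (2011) Gaussianise data by alternating linear maps with fitted one-dimensional transforms. Draxler et al. (2023) show that, with random rotations and Gaussian input, the number of layers grows linearly in $d$. Daneshmand and Soleymani (2025) transport data without function estimation by descending a particle energy. Our dynamics also resembles the repulsive case of attention on the sphere (Geshkovski et al., 2025). These works use different updates, and to our knowledge they do not recover the probability-flow teacher.

Our proofs borrow three ideas. The leading term of a pass is gradient descent on the frame potential (Casazza et al., 2012). We control it through a spectral gap, as Kwok et al. (2021) do for scaling flows. Our upper bound for mixtures uses the relative-entropy argument for mirror descent (Beck and Teboulle, 2003).

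## 3 Background

We use the Gaussian path $x_t=\alpha_tx_0+\sigma_tz$ with $\alpha_t=1-t$ and $\sigma_t=t$. In the variables $u=\alpha_t/\sigma_t$ and $y=x_t/\sigma_t$, the probability-flow ODE is

$$
\frac{dy}{du}=m(u,y),\qquad m(u,y)=\mathbb E[x_0\mid ux_0+z=y]. \tag{1}
$$

It runs from data at $u=\infty$ to noise at $u=0$. Taking $x_0$ uniform on the dataset gives the *closed-form flow*. Taking $x_0$ from the population gives the *teacher* $T$, which maps a data point to its endpoint at $u=0$. This is the map of a model that has learned the population field exactly.

**Assumption 1.** Fix $\kappa>1$, an integer $q\ge1$, and positive weights $\pi_1,\dots,\pi_q$ summing to one. For each $d$, let $\Sigma_1,\dots,\Sigma_q$ be commuting covariance matrices with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. Draw $x_1,\dots,x_n$ independently from $\sum_a\pi_a\mathcal N(0,\Sigma_a)$. The dataset is $\{\pm x_1,\dots,\pm x_n\}$, and its size $N=2n$ satisfies $N\ge d^7$ and $\log N=d^{o(1)}$.

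The class includes mixtures of well-conditioned stationary Gaussian textures on a periodic grid. From now on, subscripts of $x$ index data points. All limits are for $d\to\infty$, and "with high probability" means with probability tending to one.

## 4 Noise-free passes avoid the single-pass barrier

Suppose a construction pairs a uniformly chosen data point $x$ with an endpoint $Y$ that is exactly standard Gaussian given the dataset. The usual bound on a Gaussian maximum gives

$$
\mathbb E[Y\cdot T(x)]\le\sqrt{2\log N}\,\max_i\|T(x_i)\|.
$$

Under Assumption 1, every $\|T(x_i)\|$ is $(1+o(1))\sqrt d$ with high probability. Hence $\frac1d\mathbb E\|Y-T(x)\|^2\ge2-o(1)$, which is the error of independent noise. This applies to the coupling of Höppe et al. and also to semi-discrete optimal transport.

A student, however, needs only one endpoint per data point. We therefore use a deterministic construction. Fix any $\epsilon\in(0,1)$ and set $x_i^{(0)}=\sqrt d\,x_i/\|x_i\|$. **Pass $k+1$** has two steps:

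1. Integrate the closed-form flow of $\{\pm x_j^{(k)}\}_{j\le n}$ from $\alpha_\epsilon x_i^{(k)}$ at $t=\epsilon$ to $t=1$.
2. Rescale the endpoint to norm $\sqrt d$ and call it $x_i^{(k+1)}$.

Step 1 is the $\lambda=0$ integration of Höppe et al. After $k$ passes we pair $\pm x_i$ with $\pm x_i^{(k)}$, and measure the error by

$$
\mathcal E_k=\Big(\frac1{nd}\sum_{i=1}^n\big\|x_i^{(k)}-T(x_i)\big\|^2\Big)^{1/2}.
$$

By the triangle inequality, an $\ell$-Lipschitz one-step student has the same root-mean-square residual per coordinate on these pairs as on teacher pairs, up to $\ell\,\mathcal E_k$.

## 5 One pass is a small step towards isotropy

Write the current points as $\pm\sqrt d\,\theta_j$, with $\theta_j$ unit vectors. Let $\operatorname{avg}_j$ denote the average over $j\le n$, and define

$$
D=\operatorname{avg}_j\theta_j\theta_j^\top-\frac Id,\qquad M(w)=\operatorname{avg}_j(w\cdot\theta_j)^3\theta_j,\qquad P_\theta=I-\theta\theta^\top.
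$$

**Proposition 5.1 (informal).** *Let $N$ be as in Assumption 1. Suppose the $\theta_j$ are nearly orthogonal and their projections have sixth moments $O(d^{-3})$. Then the noise-free endpoint has norm $(1+o(1))\sqrt{\log N}$ and direction*

$$
\boxed{\;\theta_i^+\approx\theta_i-\frac{\log N}{2}\,P_{\theta_i}D\theta_i-\frac{\log^3N}{24}\,P_{\theta_i}M(\theta_i).\;}
$$

The formal statement is Proposition A.3. The first term accounts for the rescaled copy that Höppe et al. observe, without requiring symmetry about each line. The second term has size $O(\log N/d)$ and whitens the data. The third has size $O(\log^3N/d^2)$ and keeps acting after the covariance is isotropic. These two step sizes give the two time scales below.

## 6 Repeated passes recover the teacher

For a positive definite matrix $A$, let $\operatorname{sp}(A)$ be the standard deviation of the logarithms of its eigenvalues. It vanishes exactly when $A$ is a multiple of the identity. All proofs are in Appendix A.

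### 6.1 One Gaussian: passes multiply the exponent

**Theorem 6.1.** *Let Assumption 1 hold with $q=1$ and covariance $\Sigma$, and fix $\tau>0$. Define $t_k\ge0$ by $\det(I+t_k\Sigma)=N^k$. With high probability, uniformly over $i\le n$ and $k\le\tau d/\log N$,*

$$
\frac{x_i^{(k)}}{\sqrt d}=\frac{(I+t_k\Sigma)^{-1/2}x_i}{\|(I+t_k\Sigma)^{-1/2}x_i\|}+o(1).
$$

*Moreover, for constants $c,C>0$ depending only on $\kappa$,*

$$
\boxed{\;c\operatorname{sp}(\Sigma)\,N^{-k/d}-o(1)\;\le\;\mathcal E_k\;\le\;C\operatorname{sp}(\Sigma)\,N^{-k/d}+o(1).\;}
$$

The dataset size and the number of passes enter only through $N^k$. One pass makes vanishing progress, in agreement with Höppe et al. But the quantity that must be exponential in $d$ is $N^k$, and this is compatible with $N=d^7$.

### 6.2 Mixtures: a tight bound on the number of passes

For a mixture, the teacher approximately whitens each point with the covariance of its own component (Lemma A.2). The covariance term of a pass treats all components alike, so this work falls to the slower fourth-moment term.

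**Theorem 6.2.** *Let Assumption 1 hold and put $\nu=\max_{a,a'}\operatorname{sp}(\Sigma_a\Sigma_{a'}^{-1})$. Fix $\tau>0$ and let $k=\lfloor4\tau d^2/\log^3N\rfloor$. With high probability,*

$$
\boxed{\;\mathcal E_k\le\Big(\frac{q\log\kappa}{\tau}\Big)^{1/4}+o(1),\qquad \min_{j\le k}\mathcal E_j\ge c\nu-C\tau-o(1),\;}
$$

*where $c,C>0$ depend only on $\kappa$ and the weights.*

If $\nu$ is bounded away from zero, every sufficiently small fixed error is therefore first reached after $\Theta(d^2/\log^3N)$ passes. In particular, a total budget $k\log N$ of order $d$ is enough for one Gaussian but not for such a mixture.

In a symmetric case we obtain the whole error curve.

**Example 6.3.** *Let $d$ be even, $J=\operatorname{diag}(I_{d/2},-I_{d/2})$, and fix $\rho_0\in(0,1)$. In Assumption 1, take the equal mixture of $\mathcal N(0,I+\rho_0J)$ and $\mathcal N(0,I-\rho_0J)$. Its covariance is $I$, and every matrix $A$ satisfies*

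$$
\tfrac1d\,\mathbb E\|Ax-T(x)\|^2\ge\tfrac12\Big(1-\sqrt{1-\rho_0^2}\Big)-o(1).
$$

*For $\tau$ and $k$ as in Theorem 6.2, with high probability*

$$
\mathcal E_k^2=2-\sqrt{1+\rho(\tau)}-\sqrt{1-\rho(\tau)}+o(1),\qquad \rho'=-\rho^3(1-\rho^2),\quad\rho(0)=\rho_0 .
$$

The limiting squared error behaves like $1/(8\tau)$ for large $\tau$.

## 7 Conclusion

The exponential data requirement found by Höppe et al. does not extend to all couplings built from the closed-form flow. Under Assumption 1, polynomially many samples and passes reproduce the teacher's endpoints to any fixed accuracy, even when the teacher is nonlinear.

This is a possibility result, and we do not propose it as a practical method. We solve each ODE exactly, we have not optimised the exponent in $N\ge d^7$, and an estimator that knew the model class could fit it directly. The lower bounds concern this iteration only. Non-commuting covariances, ill-conditioned spectra and natural images remain open.

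## References

- A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 2003.
- G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- P. Casazza, M. Fickus and D. Mixon. Auto-tuning unit norm frames. *Applied and Computational Harmonic Analysis*, 2012.
- S. Chen and R. Gopinath. Gaussianization. *NeurIPS*, 2000.
- H. Daneshmand and A. Soleymani. Data generation without function estimation. Preprint, 2025.
- F. Draxler et al. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on transformers. *Bulletin of the AMS*, 2025.
- T. Höppe, S. Bauer, Q. Liu, A. Dittadi and K. Neklyudov. The limits of closed-form couplings for few-step generation. arXiv:2611.21119, 2026.
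- T. C. Kwok, L. C. Lau and A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. *SIAM Journal on Computing*, 2021.
- V. Laparra, G. Camps-Valls and J. Malo. Iterative Gaussianization: from ICA to random rotations. *IEEE Transactions on Neural Networks*, 2011.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- E. Pierret, J. Hertrich, S. Hurault and J. Delon. Tessellations of semi-discrete flow matching. arXiv:2605.07513, 2026.
- B. Wang and J. Vastola. The unreasonable effectiveness of Gaussian score approximation for diffusion models and its applications. *TMLR*, 2024.

## Appendix A: Proofs

We first identify the teacher and expand one pass. We then analyse a population model of the passes, show that the true passes follow it, and deduce the theorems.

Write $\beta=\log N$ and take $d$ large. Constants $c,C$ may depend on the fixed parameters. The notation $\tilde O(\cdot)$ also hides a fixed power of $\beta$, which is $d^{o(1)}$. All estimates are uniform over points, coordinates and passes. The construction is rotation-equivariant, so we take every $\Sigma_a$ diagonal. We write a sample as $x=\Sigma_a^{1/2}\xi$, with label $a\sim\pi$ and an independent $\xi\sim\mathcal N(0,I)$.

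### A.1 The teacher

**Lemma A.1 (Comparison).** *Suppose $m(u,\cdot)$ is monotone, $y'=m(u,y)$ on $[0,U]$, and $\tilde y$ is piecewise $C^1$. Then*

$$
\|y(0)-\tilde y(0)\|\le\|y(U)-\tilde y(U)\|+\int_0^U\|\tilde y'-m(u,\tilde y)\|\,du.
$$

*Proof.* Monotonicity gives $\frac d{du}\|y-\tilde y\|\ge-\|\tilde y'-m(u,\tilde y)\|$ almost everywhere. Integrate. ∎

The lemma applies to (1), whose Jacobian in $y$ is $u$ times a posterior covariance.

**Lemma A.2.** *Under Assumption 1, $\mathbb E\|T(x)-\xi\|^2\le C$.*

*Proof.* The population field is $\sum_{a'}w_{a'}\,u\Sigma_{a'}(I+u^2\Sigma_{a'})^{-1}y$, where $w_{a'}(u,y)$ is the posterior probability of label $a'$. With $r=1/u$, the vector $X=y/u$ solves

$$
\frac{dX}{dr}=r\sum_{a'}w_{a'}(\Sigma_{a'}+r^2I)^{-1}X,\qquad X(0)=x.
$$

Thus $y(u)-ux\to0$ as $u\to\infty$. The same holds for $\tilde y(u)=(I+u^2\Sigma_a)^{1/2}\xi$, which ends at $\xi$. Its residual is, up to sign,

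$$
\sum_{a'}w_{a'}(u,\tilde y)\;u(\Sigma_{a'}-\Sigma_a)(I+u^2\Sigma_{a'})^{-1}(I+u^2\Sigma_a)^{-1/2}\xi .
$$

Condition on $a$, fix $a'$, and put $\varphi(u)=\|\Sigma_{a'}-\Sigma_a\|_F\,u^2/(1+u^2)$. The vector multiplying $w_{a'}$ has $L^4$ norm at most $C\varphi/(u\sqrt{1+u^2})$.

Let $f_a$ be the density of $\mathcal N(0,I+u^2\Sigma_a)$. Since $w_{a'}\le\min(1,Cf_{a'}/f_a)$, the product formula for the Hellinger affinity of Gaussians gives

$$
\mathbb Ew_{a'}^4\le C\int\sqrt{f_af_{a'}}\le Ce^{-c\varphi^2}.
$$

The summand therefore has $L^2$ norm at most $C\varphi e^{-c\varphi^2}/(u\sqrt{1+u^2})$. On $[1,\infty)$ this is $O(u^{-2})$. On $(0,1)$, $\varphi$ is within a factor two of a multiple of $u^2$, so the integral is bounded by scaling. Apply Lemma A.1 and Minkowski's inequality. ∎

### A.2 One pass

**Proposition A.3 (Formal version of Proposition 5.1).** *There are numbers $c_2=(1+o(1))\beta/2$ and $c_4=(1+o(1))\beta^3/24$, depending only on $N$, with the following property. Let $N=2n\ge d^7$ and $\beta=d^{o(1)}$. Suppose unit vectors $\theta_1,\dots,\theta_n$ satisfy, for a fixed $C_0$,*

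$$
|\theta_i\cdot\theta_j|\le d^{-1/4}\quad(i\ne j),\qquad \sup_{\|w\|=1}\operatorname{avg}_j(w\cdot\theta_j)^6\le C_0d^{-3}. \tag{2}
$$

*Then, for the dataset $\{\pm\sqrt d\,\theta_j\}$, the noise-free endpoint of $\sqrt d\,\theta_i$ has norm $\sqrt\beta+O(1)$ and direction*

$$
\theta_i^+=\theta_i-c_2P_{\theta_i}D\theta_i-c_4P_{\theta_i}M(\theta_i)+\tilde O(\gamma/d),\qquad\gamma:=\|D\|+d^{-2}.
$$

*Proof.* With $v=u\sqrt d$, equation (1) becomes

$$
y'=\frac1Z\sum_j\sinh(v\,y\cdot\theta_j)\,\theta_j,\qquad Z=\sum_j\cosh(v\,y\cdot\theta_j).
$$

It starts on the ray $y=v\theta_i$ at $v=\sqrt d\,\alpha_\epsilon/\sigma_\epsilon$. By (2), the residual of this ray is at most $2Ne^{-3v^2/4}$. Its integral over $v\ge V:=2\sqrt\beta$ is at most $N^{-2}$. By Lemma A.1 we may start from $y(V)=V\theta_i$, at a negligible cost. Then $\|y\|\le2V$ on $[0,V]$.

*The radial reference solution.* Define

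$$
f(v,r)=\frac{\sinh vr}{\cosh vr+n-1},\qquad r_*'=f(v,r_*),\quad r_*(V)=V,\qquad \zeta=\frac n{\cosh vr_*+n-1}.
$$

The function $f$ is nondecreasing in $r$ and is less than one. Hence $r_*\ge v$, and $r_*$ is nondecreasing. Let $v_c$ solve $v_cr_*(v_c)=\beta$.

For $v\ge(1+\beta^{-1/2})v_c$ we have $vr_*\ge\beta+\sqrt\beta$, so $1-r_*'$ and $\zeta$ are $O(e^{-\sqrt\beta})$. For $v\le(1-\beta^{-1/2})v_c$, the same bound holds for $r_*'$ and $1-\zeta$. The remaining interval has length at most four. Consequently $r_*(v)=\max(v,v_c)+O(1)$ and $v_c=\sqrt\beta+O(1)$. The numbers

$$
c_2=\frac1{r_*(0)}\int_0^V\zeta\,vr_*\,dv,\qquad c_4=\frac1{6r_*(0)}\int_0^V\zeta\,(vr_*)^3\,dv
$$

therefore have the stated asymptotics.

*The true radial motion.* Write $y=r\theta_i+e$ with $e\perp\theta_i$, and put $\ell_j=v\,y\cdot\theta_j$. By (2) and Hölder's inequality,

$$
\operatorname{avg}_j|\ell_j|^p\,|w\cdot\theta_j|=\tilde O(d^{-(p+1)/2})\qquad(1\le p\le5,\ \|w\|=1). \tag{3}
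$$

As long as $\|e\|\le d^{-1/4}$, we have $|\ell_j|\le1$ for all $j\ne i$. The term $j=i$ does not contribute to $e'$, and $Z\ge n$. So (3) gives $\|e'\|=\tilde O(1/d)$, and the condition on $e$ holds on all of $[0,V]$.

The same moment bounds give $Z=\cosh vr+n-1+n\,\tilde O(1/d)$ and $r'=f(v,r)+\tilde O(1/d)$. Lemma A.1 in one dimension, applied on $[v,V]$, now gives

$$
r=r_*+\tilde O(1/d),\qquad n/Z=\zeta+\tilde O(1/d).
$$

*The tangential motion.* Expanding $\sinh$ to third order and using (3) with $p=5$,

$$
e'=\frac nZ\,P_{\theta_i}\Big[vrD\theta_i+v\Big(D+\frac Id\Big)e+\frac{v^3}6M(y)\Big]+\tilde O(d^{-3}).
$$

By (2), $\|D+I/d\|=O(1/d)$, $M(y)=\tilde O(d^{-2})$, and $M(y)-r^3M(\theta_i)=\tilde O(d^{-2}\|e\|)$. It follows first that $\sup\|e\|=\tilde O(\gamma)$, and then that

$$
e'=\zeta\,P_{\theta_i}\Big[vr_*D\theta_i+\frac{(vr_*)^3}6M(\theta_i)\Big]+\tilde O(\gamma/d).
$$

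Integrate from $V$ down to $0$. Finally, $\theta_i^+=\theta_i+e(0)/r(0)+\tilde O(\gamma^2)$, and $\gamma=O(1/d)$. ∎

### A.3 A population model of the passes

In this subsection, products and functions of vectors act coordinatewise. Put

$$
\langle f\rangle=\frac1d\sum_lf_l,\qquad \mathsf N(f)=\frac f{\langle f\rangle},\qquad g=\mathsf N(\xi^2),
$$

$$
h_1=\frac{2c_2}d\sim\frac\beta d,\qquad h_2=\frac{6c_4}{d^2}\sim\frac{\beta^3}{4d^2}.
$$

Note that $h_2=o(h_1)$ and $h_1^2=O(h_2)$. Fix $\bar\tau>0$ and consider $k\le K:=\lceil\bar\tau/h_2\rceil$.

We define a random vector $p^k$, which models the squared coordinates of a point after $k$ passes. We also define a deterministic variance profile $s_a^k$ for each component. Start from $s_a^0=\mathsf N(\operatorname{diag}\Sigma_a)$ and $p^0=\mathsf N(s_a^0g)$, where $a$ is the sample's label. Given $p^k$, let

$$
b^k=\mathbb Ep^k-1,\qquad G^k_{ll'}=\mathbb E(p^k_l-1)(p^k_{l'}-1),\qquad (G^kf)_l=\frac1d\sum_{l'}G^k_{ll'}f_{l'}.
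$$

With $\psi_k(f)=h_1b^k+h_2G^kf$, set

$$
p^{k+1}=\mathsf N\big(p^ke^{-\psi_k(p^k)}\big),\qquad s_a^{k+1}=\mathsf N\big(s_a^ke^{-\psi_k(s_a^k)}\big). \tag{4}
$$

We have $\langle b^k\rangle=0$ and $G^k1=0$. Finally, put

$$
W^k_{ll'}=\mathbb Ep_l^kp_{l'}^k,\qquad \bar s^k=\sum_a\pi_as_a^k,\qquad \eta_k=h_1\|b^k\|_\infty+h_2.
$$

**Lemma A.4.** *For all $k\le K$ the following hold.*

- *(a) The numbers $p_l^k/g_l$, $s_{a,l}^k$ and $W^k_{ll'}$ lie in $[c,C]$.*
- *(b) $\|b^k\|_\infty\le C(e^{-ckh_1}+h_2/h_1)$. In particular, $\sum_{k\le K}\eta_k\le C$.*
- *(c) Outside one event of probability $e^{-c\sqrt d}$, we have $p_l^k=s_{a,l}^k\,\xi_l^2\,(1+O(d^{-1/4}))$ for all $l$ and $k$.*
- *(d) $b^k=\bar s^k-1+o(1)$, and $G^k_{ll'}=\sum_a\pi_a(s^k_{a,l}-1)(s^k_{a,l'}-1)+o(1)$ for $l\ne l'$.*

*Proof.* Call an index $j$ good if, for all $l$,

$$
\frac1{2\kappa}\le\bar s_l^j\le2\kappa,\qquad W_{ll}^j\le\frac{16\kappa^2}{\min_a\pi_a}.
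$$

Suppose that all $j<k$ are good. We prove (a)–(d) up to time $k$, with constants independent of $k$, and deduce that $k$ is good.

(a) For $j<k$, the entries of $b^j$ and $G^j$ are bounded, so $\|G^jf\|_\infty\le C\langle|f|\rangle$. The $G$-terms in (4) thus contribute a bounded factor in total. The $b$-terms contribute the common deterministic factor $\phi^j=\exp(-h_1\sum_{j'<j}b^{j'})$. Hence, up to bounded factors, $s_a^j$ equals $\mathsf N(\phi^j)$ and $p^j$ equals $\mathsf N(\phi^jg)$.

Averaging over $a$ and using goodness shows that the entries of $\mathsf N(\phi^j)$ lie in $[c,C]$ for $j<k$. This extends to $j=k$, since $\phi^0=1$ and one step changes $\phi$ by a factor $1+o(1)$. The bound on $W$ follows because $\mathbb Eg_lg_{l'}\in[\frac12,3]$.

(b) Expanding (4) gives

$$
p_l^{j+1}=p_l^j\big(1-h_1(b^j_l-\langle p^jb^j\rangle)+O(h_2)\big).
$$

Taking expectations,

$$
b_l^{j+1}=b_l^j-\frac{h_1}d\sum_{l'}W_{ll'}^j(b_l^j-b_{l'}^j)+O(h_2).
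$$

The linear part is a stochastic matrix whose entries are all at least $ch_1/d$. Since $\langle b^j\rangle=0$, we get $b^{j+1}=(1-ch_1)Q_jb^j+O(h_2)$ for a stochastic matrix $Q_j$. Iterating proves (b). It also shows that

$$
\min_lb_l^0-o(1)\le b^k\le\max_lb_l^0+o(1). \tag{5}
$$

(c) Let $o_j$ be the oscillation, meaning maximum minus minimum, of $\log p^j-\log\mathsf N(s_a^jg)$. Both vectors are normalised, so $o_j$ also bounds the sup norm of this difference. The $b$-terms cancel in the update, which gives

$$
\begin{aligned}
o_{j+1}&\le o_j+2h_2\|G^j(p^j-s_a^j)\|_\infty\\
&\le(1+Ch_2)\,o_j+2h_2\big\|G^j\big(\mathsf N(s_a^jg)-s_a^j\big)\big\|_\infty.
\end{aligned}
$$

Apply Bernstein's inequality to averages of $\xi_l^2-1$ with bounded deterministic weights, and take a union bound over $l$ and $j$. Outside probability $e^{-c\sqrt d}$, the last norm and $|\langle s_a^j\xi^2\rangle-1|$ are $O(d^{-1/4})$. Since $o_0=0$, Grönwall's inequality proves (c).

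(d) This follows from (c), using (a) on the exceptional event.

Finally, (d), (5) and $s^0_{a,l}\in[1/\kappa,\kappa]$ give $1/\kappa-o(1)\le\bar s_l^k\le\kappa+o(1)$. By (c),

$$
W^k_{ll}\le3\sum_a\pi_a(s^k_{a,l})^2+o(1)\le\frac{3(\bar s_l^k)^2}{\min_a\pi_a}+o(1).
$$

So $k$ is good. ∎

### A.4 The passes follow the model

Define the unit vector $\vartheta^k$ by $\vartheta^k_l=\operatorname{sign}(\xi_l)\sqrt{p_l^k/d}$, and let $\vartheta_i^k$ be its value on sample $i$. For each $k$, these vectors are independent over $i$. The true directions $\theta_i^k=x_i^{(k)}/\sqrt d$ are dependent, but $\theta_i^0=\vartheta_i^0$.

**Proposition A.5.** *With high probability, $\max_{i\le n,\,k\le K}\|\theta_i^k-\vartheta_i^k\|=\tilde O(d^{-1/2})$.*

A direct Lipschitz estimate would lose a factor $e^{CKh_1}$, which is almost exponential in $d$. We avoid this loss by showing that errors in the covariance are damped.

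*Proof.* We drop the index $k$ and mark the next step by $+$. Let $\hat D,\hat M$ be the moments of Section 5 computed from the $\vartheta_i$, and put $\Lambda_i=\vartheta_i^+-\vartheta_i$.

**Step 1: properties of the model sample.** With high probability, the following hold at every step.

- (S1) $\operatorname{avg}_i(w\cdot\vartheta_i)^6\le Cd^{-3}$ for all unit $w$, and $|\vartheta_i\cdot\vartheta_j|\le d^{-1/3}$ for $i\ne j$.
- (S2) The matrix $\big((\vartheta_i\cdot\vartheta_j)^3/n\big)_{ij}$ has operator norm at most $Cd^{-2}$.
- (S3) $\|\Lambda_i\|\le C\eta$ and $\|\operatorname{avg}_i\Lambda_i\Lambda_i^\top\|\le C\eta^2/d$.
- (S4) $\operatorname{avg}_i\|P_{\vartheta_i}R\vartheta_i\|^2\ge c\|R\|_F^2/d$ for all symmetric traceless $R$.
- (S5) $c_2\|\hat D\|\le C\eta$ and $\Lambda_i=-c_2P_{\vartheta_i}\hat D\vartheta_i-c_4P_{\vartheta_i}\hat M(\vartheta_i)+\tilde O(\eta/d)$.

By (4) and Lemma A.4(a), we have $\vartheta_l^2\le Cg_l/d$ and $|\Lambda_l|\le C\eta|\vartheta_l|$. So the tensors $\vartheta^{\otimes2}$, $\vartheta^{\otimes4}$, $\vartheta^{\otimes6}$ and $(\Lambda/\eta)^{\otimes2}$ have bounded Frobenius norm. By McDiarmid's inequality and $2n\ge d^7$, their sample means are within $d^{-3}$ of their expectations in that norm, outside probability $e^{-cd}$. A union bound covers all steps. It is therefore enough to check the moment bounds in the population, where the coordinate signs are independent, uniform, and independent of $p$.

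For (S1), averaging over signs gives $\mathbb E(w\cdot\vartheta)^6\le15\,\mathbb E(\sum_lw_l^2\vartheta_l^2)^3\le Cd^{-3}$. With high probability every sample has $\|g\|_\infty\le C\beta$. Hoeffding's inequality over the signs then bounds the probability of $|\vartheta_i\cdot\vartheta_j|>d^{-1/3}$ by $2e^{-cd^{1/3}/\beta}$. This permits a union bound over pairs and steps.

For (S2), the operator norm equals $\sup\operatorname{avg}_i(A\cdot\vartheta_i^{\otimes3})^2$ over symmetric tensors with $\|A\|_F=1$. In the population, the terms with three distinct indices contribute $O(d^{-3})$. The others sum to $\sum_l\vartheta_l\sum_{l'}B_{ll'}\vartheta_{l'}^2$ with $\|B\|_F\le3$. Their second moment is at most $9\max_l\mathbb E[\vartheta_l^2\sum_{l'}\vartheta_{l'}^4]=O(d^{-2})$.

For (S3), the matrix $\mathbb E\Lambda\Lambda^\top$ is diagonal with entries $O(\eta^2/d)$.

For (S4), averaging over signs gives

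$$
\mathbb E\|P_\vartheta R\vartheta\|^2=\frac1{2d^2}\sum_{l,l'}W_{ll'}(R_{ll}-R_{l'l'})^2+\sum_{l\ne l'}R_{ll'}^2\Big(\frac{\mathbb Ep_{l'}}d-\frac{2W_{ll'}}{d^2}\Big).
$$

Lemma A.4(a) and $\operatorname{tr}R=0$ give the claim.

For (S5), the population versions of $D$ and $M$ are $\bar D=\operatorname{diag}(b)/d$ and

$$
\bar M(\vartheta)_l=\frac{\vartheta_l}{d^2}\Big[3(Gp)_l+3b_l+3\big(1+\langle bp\rangle\big)-\frac2dW_{ll}p_l\Big].
$$

The projection $P_\vartheta$ removes the third term. After multiplication by $c_4$, the second and fourth terms are $\tilde O(\eta/d)$ on the sample. On the other hand, (4) gives

$$
\Lambda=-\tfrac12P_\vartheta\operatorname{diag}(h_1b+h_2Gp)\,\vartheta+O(\eta^2).
$$

Here $\eta^2=\tilde O(\eta/d)$, and the sampling error is $\tilde O(d^{-3})=\tilde O(\eta/d)$. This proves (S5).

**Step 2: the error recursion.** Let $\delta_i=\theta_i-\vartheta_i$. For a family of vectors indexed by $i$, write $\|\cdot\|_2$ for the root mean square of their norms and $\|\cdot\|_\infty$ for the largest norm. Assume inductively that, up to the current step,

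$$
\|\delta\|_2\le d^{-0.9},\qquad\|\delta\|_\infty\le d^{-0.3}. \tag{6}
$$

Then $\operatorname{avg}_i\|\delta_i\|^6\le d^{-3}$. Together with (S1), this shows that the $\theta_i$ satisfy (2).

Put $R=D-\hat D$, which is symmetric and traceless, and $\chi=\sqrt d\,\|R\|_F$. Define $f_i$ by

$$
\delta_i^+-\delta_i=-c_2P_{\theta_i}R\theta_i+f_i. \tag{7}
$$

We claim that

$$
\begin{aligned}
\|f\|_2&\le C\eta\|\delta\|_2+\tilde O(\eta/d)+o(h_1)\chi,\\
\|f\|_\infty&\le C\eta\big(\|\delta\|_\infty+\sqrt d\,\|\delta\|_2\big)+\tilde O(\eta/d)+o(h_1)\chi.
\end{aligned} \tag{8}
$$

To see this, subtract (S5) from Proposition A.3. The remainders total $\tilde O((\eta+\|R\|_F)/d)$. The map $\theta\mapsto c_2P_\theta\hat D\theta$ is $C\eta$-Lipschitz on the sphere. Changing the projection in the $M$-term costs $Cc_4d^{-2}\|\delta_i\|\le C\eta\|\delta_i\|$. It remains to bound

$$
\begin{aligned}
M(\theta_i)-\hat M(\vartheta_i)={}&\big[M(\theta_i)-M(\vartheta_i)\big]\\
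&+\operatorname{avg}_j\big[(\vartheta_i\cdot\theta_j)^3-(\vartheta_i\cdot\vartheta_j)^3\big]\theta_j+\operatorname{avg}_j(\vartheta_i\cdot\vartheta_j)^3\delta_j .
\end{aligned}
$$

By Hölder's inequality and the sixth-moment bounds, the first term has norm at most $Cd^{-2}\|\delta_i\|$. The other two have norm at most $Cd^{-3/2}\|\delta\|_2$. This gives the second line of (8).

For the first line, (S2) bounds the root mean square of the third term by $Cd^{-2}\|\delta\|_2$. The squared norm of the second term is at most

$$
\frac Cd\operatorname{avg}_j(\vartheta_i\cdot\delta_j)^2\big[(\vartheta_i\cdot\theta_j)^4+(\vartheta_i\cdot\vartheta_j)^4\big].
$$

Averaging over $i$ for each fixed $j$, and using (S1), bounds this by $Cd^{-4}\|\delta\|_2^2$. This proves (8).

**Step 3: covariance errors are damped.** Write $\Gamma_i=\delta_i^+-\delta_i$. By (7) and (2), $\|\Gamma\|_2\le Ch_1\chi+\|f\|_2$. Expanding the two covariances gives

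$$
R^+-R=\operatorname{avg}_i\big[\Gamma_i\theta_i^\top+\theta_i\Gamma_i^\top+\Lambda_i\delta_i^\top+\delta_i\Lambda_i^\top+\Gamma_i(\theta_i^+-\theta_i)^\top+\Lambda_i\Gamma_i^\top\big].
$$

The $R$-term of (7) contributes $-c_2\mathcal TR$ to the first two summands, where

$$
\mathcal TR=\operatorname{avg}_i\big[P_{\theta_i}R\theta_i\theta_i^\top+\theta_i\theta_i^\top RP_{\theta_i}\big].
$$

This operator is self-adjoint on symmetric traceless matrices, with quadratic form $2\operatorname{avg}_i\|P_{\theta_i}R\theta_i\|^2$. Replacing $\theta_i$ by $\vartheta_i$ changes the root mean square of $P_{\theta_i}R\theta_i$ by at most $3\|R\|_F\|\delta\|_2=o(d^{-1/2})\|R\|_F$. By (S4) and (2), the spectrum of $\mathcal T$ therefore lies in $[c/d,C/d]$. Hence

$$
\|R-c_2\mathcal TR\|_F\le(1-ch_1)\|R\|_F.
$$

For the other contributions, use $\|\operatorname{avg}_iX_iY_i^\top\|_F\le\|X\|_2\,\|\operatorname{avg}_iY_iY_i^\top\|^{1/2}$. The $f$-terms contribute at most $Cd^{-1/2}\|f\|_2$. By (S3), the middle two summands contribute at most $Cd^{-1/2}\eta\|\delta\|_2$. The last two contribute $\tilde O(\|\Gamma\|_2/d)$, because every point moves by $\tilde O(1/d)$ in one step.

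Combining these bounds with (7) and (8), there are constants $c',C'>0$ such that

$$
\begin{aligned}
\chi^+&\le(1-c'h_1)\chi+C\eta\|\delta\|_2+\tilde O(\eta/d),\\
\|\delta^+\|_2&\le(1+C\eta)\|\delta\|_2+C'h_1\chi+\tilde O(\eta/d).
\end{aligned}
$$

**Step 4: closing the induction.** The quantity $\mathcal V=\|\delta\|_2+\frac{C'+1}{c'}\chi$ starts at zero and satisfies

$$
\mathcal V^++h_1\chi\le(1+C\eta)\mathcal V+\tilde O(\eta/d).
$$

Since $\sum_k\eta_k\le C$, Grönwall's inequality gives $\mathcal V_{k+1}+\sum_{j\le k}h_1\chi_j=\tilde O(1/d)$. Equations (7) and (8) then give

$$
\|\delta^+\|_\infty\le(1+C\eta)\|\delta\|_\infty+C\sqrt d\,h_1\chi+\tilde O(\eta\,d^{-1/2}).
$$

A second application of Grönwall's inequality yields $\|\delta^+\|_\infty=\tilde O(d^{-1/2})$. Both bounds are stronger than (6), which completes the induction. ∎

### A.5 Proofs of the main results

By Proposition A.5 and Lemma A.4(c), with high probability,

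$$
\max_{i\le n,\,k\le K}\big\|x_i^{(k)}-\operatorname{diag}(s^k_{a_i})^{1/2}\xi_i\big\|=o(\sqrt d). \tag{9}
$$

By Lemma A.2 and Markov's inequality, replacing $T(x_i)$ by $\xi_i$ changes $\mathcal E_k$ by $o(1)$. Bernstein's inequality and the law of large numbers for the labels then give

$$
\mathcal E_k^2=\sum_a\pi_a\Big\langle\big(\sqrt{s_a^k}-1\big)^2\Big\rangle+o(1). \tag{10}
$$

Let $\operatorname{sd}$ denote the standard deviation over coordinates. If $\langle s\rangle=1$ and the entries of $s$ lie in $[1/L,L]$, then

$$
c_L\operatorname{sd}(\log s)\le\big\langle(\sqrt s-1)^2\big\rangle^{1/2}\le\operatorname{sd}(s)\le L\operatorname{sd}(\log s). \tag{11}
$$

These follow from $c_L|\log s|\le|\sqrt s-1|\le|s-1|$ and the Lipschitz bound for the exponential.

**Proof of Theorem 6.1.** Take $\bar\tau=1$. With one component, (4) and Lemma A.4(d) give

$$
s^{k+1}=s^k-h_1s^k\big(s^k-\langle(s^k)^2\rangle\big)+o(h_1).
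$$

This is an Euler scheme for $\dot s=-s(s-\langle s^2\rangle)$. The right-hand side is Lipschitz in the sup norm on bounded sets, uniformly in $d$.

Let $\lambda=\operatorname{diag}\Sigma$. Differentiation shows that $s=\mathsf N(\lambda/(1+t\lambda))$ solves this equation in the time variable $\langle\log(1+t\lambda)\rangle$. Since $kh_1=k\beta/d+o(1)$ stays bounded, we obtain

$$
s^k=\mathsf N\big(\lambda/(1+t_k\lambda)\big)+o(1).
$$

With (9), this proves the first claim.

As a function of $\log\lambda$, the quantity $\log(\lambda/(1+t_k\lambda))$ has slope $1/(1+t_k\lambda)$. On the spectral interval, this slope is within a factor $\kappa$ of $\det(I+t_k\Sigma)^{-1/d}=N^{-k/d}$. So the standard deviation of the log-profile is within a factor $\kappa$ of $\operatorname{sp}(\Sigma)N^{-k/d}$. Apply (10) and (11) with $L=\kappa$. ∎

**Proof of Theorem 6.2.** *Lower bound.* Since $\nu\le\log\kappa$, enlarging $C$ makes the claim trivial for $\tau>1$. Let $\tau\le1$ and $\bar\tau=2$. The $b$-terms of (4) cancel in the ratio of two profiles. Hence, for $j\le k$, the vector $\log(s_a^j/s_{a'}^j)$ differs from $\log(s_a^0/s_{a'}^0)$ by a constant vector plus $O(\tau)$. For the pair attaining $\nu$,

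$$
\operatorname{sd}(\log s_a^j)+\operatorname{sd}(\log s_{a'}^j)\ge\nu-C\tau.
$$

Now apply (10), (11) and Lemma A.4(a).

*Upper bound.* Take $\bar\tau=2\tau$ and define

$$
H_j=\mathbb E\langle g\log(g/p^j)\rangle,\qquad \Phi_j=\frac1{d^2}\sum_{l,l'}(G^j_{ll'})^2 .
$$

The quantity $H_j$ is an averaged relative entropy, so $H_j\ge0$. Also $H_0\le\log\kappa$. With $\psi=\psi_j(p^j)$, Hoeffding's lemma gives

$$
H_{j+1}-H_j=\mathbb E\big[\langle g\psi\rangle+\log\langle p^je^{-\psi}\rangle\big]\le\mathbb E\langle(g-p^j)\psi\rangle+C\eta_j^2 .
$$

Using $\mathbb Eg=1$, $G^j1=0$ and the symmetry of $G^j$,

$$
\mathbb E\langle(g-p^j)\psi\rangle=-h_1\langle(b^j)^2\rangle-h_2\Phi_j+h_2\,\mathbb E\big\langle p^j\,G^j(g-1)\big\rangle.
$$

The last expectation is at most $\mathbb E\|G^j(g-1)\|_\infty$, which is $o(1)$ by Bernstein's inequality. Also $\sum_j\eta_j^2=o(1)$. Summing over $j$ gives

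$$
h_2\sum_{j<k}\Phi_j\le\log\kappa+o(1). \tag{12}
$$

To pass to the last iterate, consider

$$
F(p)=\frac{h_1}2\big\langle(\mathbb Ep-1)^2\big\rangle+\frac{h_2}4\,\mathbb E\big\langle(p-1)(\tilde p-1)\big\rangle^2,
$$

where $\tilde p$ is an independent copy of $p$. Then $F(p^j)=\frac{h_1}2\langle(b^j)^2\rangle+\frac{h_2}4\Phi_j$. For the inner product $\mathbb E\langle ff'\rangle$, the gradient of $F$ at $p^j$ is $\psi$, and its Hessian is $O(h_1)$ on bounded sets.

Tilting by $e^{-\psi}$ lowers the mean of $\psi$, so $\langle\psi(p^{j+1}-p^j)\rangle\le0$. Therefore

$$
F(p^{j+1})\le F(p^j)+Ch_1\eta_j^2.
$$

For $j\ge d^{3/2}$, Lemma A.4(b) gives $\eta_j=O(h_2)$ and $h_1\langle(b^j)^2\rangle=o(h_2)$. Summing over at most $K$ steps shows that $\Phi_k\le\Phi_j+o(1)$ for $d^{3/2}\le j\le k$. Since $d^{3/2}h_2=o(1)$ and $kh_2\to\tau$, inequality (12) gives

$$
\Phi_k\le\frac{\log\kappa}\tau+o(1).
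$$

By Lemma A.4(a) and (d), $\Phi_k$ equals, up to $o(1)$, the squared Frobenius norm of $\frac1d\sum_a\pi_a(s_a^k-1)(s_a^k-1)^\top$. This matrix is positive semidefinite and has rank at most $q$. Its trace therefore satisfies

$$
\sum_a\pi_a\big\langle(s_a^k-1)^2\big\rangle\le\sqrt{\frac{q\log\kappa}\tau}+o(1).
$$

Since $|\sqrt s-1|\le|s-1|$, equation (10) completes the proof. ∎

**Proof of Example 6.3.** We have $\mathbb Exx^\top=I$ and $\mathbb E\xi x^\top=\frac12(\sqrt{1+\rho_0}+\sqrt{1-\rho_0})\,I$. The best linear predictor of $\xi$ from $x$ thus has squared error $\frac12(1-\sqrt{1-\rho_0^2})$ per coordinate. Lemma A.2 transfers this bound to $T(x)$.

The law of $p^j$ is invariant under permutations within each block and under swapping the blocks. Hence $b^j=0$ for all $j$. By Lemma A.4(d), recursion (4) is then an Euler scheme, with step $h_2$ and local error $o(h_2)$, for

$$
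\dot s_a=-s_a\big(\Psi_a-\langle s_a\Psi_a\rangle\big),\qquad\Psi_a=\frac12\sum_{a'}(s_{a'}-1)\big\langle(s_{a'}-1)s_a\big\rangle.
$$

This system is again Lipschitz in the sup norm on bounded sets, uniformly in $d$. Identify $J$ with its diagonal. Substituting $s_\pm=1\pm\rho J$ gives $\Psi_\pm=\pm\rho^3J$ and $\dot\rho=-\rho^3(1-\rho^2)$. Thus $s_\pm^k=1\pm\rho(\tau)J+o(1)$, and (10) gives the stated error. ∎
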